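# Non-Adaptive Learning of Smoothed Depth-3 Circuits over GF(2)

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a polynomial-time algorithm that learns *smoothed* XOR-AND-XOR circuits of unbounded fan-in under the uniform distribution, using non-adaptive black-box queries. In the smoothed model the circuit is arbitrary, and then each input wire of each AND gate is negated independently with a constant probability $\rho$. For $s$ AND gates over $n$ variables, the algorithm makes $\tilde O(n)\cdot poly(1/\epsilon)\cdot s^{O(1/\rho^2)}$ queries and outputs a branching program with error at most $\epsilon$. As far as we know, only quasi-polynomial time was known for this problem.

With no perturbation, the same algorithm learns $s$-sparse polynomials in an unknown affine basis in polynomial time, under a separation condition: for a constant $\gamma>0$ and a large enough $K=O(\log(s/\epsilon))$, every two monomials of degree at least $K$ together contain at least $(1+\gamma)K$ variables. The worst case of both problems remains open.

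## 1 Introduction

This paper concerns the learnability of depth-3 circuits over GF(2). Such a circuit has the form

$$f(x)=\sum_{i=1}^{s}\prod_{j}\big(\ell_{i,j}(x)+b_{i,j}\big),\tag{1}$$

where the $\ell_{i,j}$ are linear forms in $n$ Boolean variables and $b_{i,j}\in\mathrm{GF}(2)$. The number of factors in a product is not bounded. In Boolean terms, (1) is an XOR-AND-XOR circuit, and $b_{i,j}$ says whether a wire that enters an AND gate is negated. An $s$-sparse polynomial is the special case where every factor is a variable.

The learner [2, 20] may ask for the value of $f$ at points of $\{0,1\}^n$. With probability at least $1-\delta$, it must output a hypothesis $h$ with $\mathbf{Pr}_x[h(x)\ne f(x)]\le\epsilon$ for a uniform $x$. It is *non-adaptive* if it chooses all its queries before it sees any answer.

Bshouty [8] gave a polynomial-time non-adaptive learner for sparse polynomials. Its first step removes the long monomials by setting random variables to zero. This step has no effect on a product of dense linear forms.

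Circuits (1) with $O(\log n)$ factors per product are learnable in polynomial time through multiplicity automata, as shown by Beimel et al. [4] and Klivans and Shpilka [14]. For unbounded products, the fastest algorithm we know is the quasi-polynomial-time learner for $\mathrm{AC}^0[2]$ of Carmosino, Impagliazzo, Kabanets and Kolokolova [9].

There are also reconstruction algorithms for circuits with constant top fan-in [11], for non-degenerate circuits [6, 12], and for design polynomials in an unknown basis [3]. They evaluate the formal polynomial of the circuit over a large field. A Boolean oracle does not determine that polynomial.

We study the problem in the framework of smoothed analysis [19], with the perturbation that Feige [10] used for 3CNF formulas. The *$\rho$-perturbation* of (1) flips each $b_{i,j}$ independently with probability $\rho$. The linear forms and the fan-ins stay worst-case. For example, all the products may use the same forms. Our main result is

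**Theorem 1.** *Let $0<\rho\le 1/2$. There is a non-adaptive algorithm such that the following holds for every circuit (1), with probability at least $1-\delta$ over its $\rho$-perturbation $f$. The algorithm learns $f$ under the uniform distribution with error $\epsilon$ and confidence $1-\delta$. It makes*

$$q=\tilde O(n)\cdot poly(1/\epsilon)\cdot(s/\delta)^{O(1/\rho^2)}$$

*queries and runs in time $poly(q)$.*

The dependence on $n$ is optimal up to logarithmic factors, since learning a single linear form takes $\Omega(n)$ queries.

One family covered by Theorem 1, with $\rho=1/2$, is the candidate weak pseudorandom function of Boyle et al. [7]. It is an XOR of ANDs of every fan-in up to some bound, and its key is the vector of negations. Theorem 1 shows that no linear encoding of the input, even a secret one, protects it against non-adaptive queries, as long as the encoding is independent of the key. This does not affect its conjectured security against random examples.

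Our second result involves no perturbation.

**Theorem 2.** *There is an absolute constant $c$ for which the following holds. Let $0<\gamma\le1$, and let $K\ge\max(\log(s/\epsilon),\,c\gamma^{-5}\log(s/\delta))$ be an integer. Let $p$ be an $s$-sparse polynomial in which every two distinct monomials of degree at least $K$ together contain at least $(1+\gamma)K$ variables. Let $f(x)=p(Qx+b)$, where the invertible matrix $Q$ and the vector $b$ are unknown. Given $K$ and $\gamma$, a non-adaptive algorithm learns $f$ under the uniform distribution, with error $\epsilon$ and confidence $1-\delta$, in time $poly(n,2^K)$.*

The condition restricts only the monomials of degree between $K$ and $(1+\gamma)K$. In both theorems the learning is not proper, and the constants in the exponents are very large. We do not know how to learn every circuit (1) in polynomial time.

Section 2 describes the ideas, and Section 3 contains the definitions and the tools. Section 4 gives the algorithm and analyzes it under a deterministic condition on the circuit. Sections 5 and 6 verify this condition and prove Theorems 1 and 2. The proofs of two lemmas are deferred to Section 7 and the Appendix.

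## 2 Techniques

Call each product in (1) a *gate*, and let its *rank* be the dimension of the span of its linear forms. A gate of rank $k$ has degree at most $k$, and it equals 1 on at most a $2^{-k}$ fraction of the points. As in Razborov's method [17], we can therefore drop the gates of rank above $d$ and get a polynomial of degree $d$ within distance $s2^{-d}$ of $f$.

The difficulty is that the learner queries $f$ and not this polynomial. Local correction of a degree-$d$ polynomial tolerates an error rate of about $2^{-d}$, which is too small by a factor of $s$. If the circuit has many gates of every rank, increasing $d$ does not close this gap. So we have to remove gates from the oracle. We do this with four reductions, at a scale $K=O(\log(s/\epsilon))$.

The first reduction marks the points at which a gate of high rank equals 1. We restrict $f$ to a random subspace of dimension $O(K)$ through $x$. We then ask whether some low-degree $\Lambda$, nonzero at $x$, gives $\Lambda f$ low degree. This is the error-locator idea of Berlekamp and Welch, which Saptharishi, Shpilka and Volk [18] applied to Reed–Muller codes with random errors.

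Our errors are whole subspaces, and we need a locator that is nonzero at the given point. Dimension counting provides one outside a set of points that may be larger than the error set itself, which is not enough. Our main tool, Lemma 5, makes the exceptional set much smaller than the error set. If the exceptional set were large, it would shatter many sets of factors. We could then shift a locator that is nonzero *somewhere* onto an exceptional point.

The marking has a transition range of ranks, and a gate in this range may be marked on only some of its points. Flipping $f$ at the marked points would then destroy the circuit structure. The second reduction solves this by giving $x$ a score: the probability that the other three corners of a random parallelogram at $x$ are marked. This is the dual function of the Gowers $U^2$ norm. We show that the score is almost constant on each gate above the transition range, and that it roughly reveals the rank of the gate.

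The third reduction compares the score with a random threshold. Every gate is now kept or removed as a whole. We get an oracle within distance $2^{-d-3}$ of a *subcircuit* $g$ of $f$, all of whose gates have rank at most $d<2K$.

The fourth reduction corrects this oracle locally and gives exact access to $g$. Finally, we learn $g$ with a non-adaptive form of the Hankel matrix method of [4]. In summary,

$$f\ \longrightarrow\ \text{marked points}\ \longrightarrow\ \text{scores}\ \longrightarrow\ \text{noisy }g\ \longrightarrow\ g .$$

## 3 Definitions and Preliminary Results

Let $\mathbb F=\mathrm{GF}(2)$, and let $\mu(S)$ be the density of a set $S\subseteq\mathbb F^n$. Logarithms are in base 2. We assume that $n,s\ge2$ and $\epsilon,\delta\le1/2$. We identify a function with its multilinear polynomial. A procedure is non-adaptive if its queries are determined by its input and its random coins.

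We denote by $\mathbb C_s$ the class of sums of at most $s$ gates, and by $\mathbb C_{d,s}$ the subclass in which every gate has rank at most $d$. For a circuit $f=\sum_iT_i$, let $k_i$ be the rank of $T_i$ and let $A_i=T_i^{-1}(1)$. The set $A_i$ is empty or is an affine subspace of codimension $k_i$. In both cases $\deg T_i\le k_i$.

The next lemma is standard. See, for example, [1].

**Lemma 1.** *Let $g$ be a polynomial of degree at most $d$.*

1. *If $g\neq0$, then $\mathbf{Pr}_x[g(x)=1]\ge2^{-d}$.*
2. *For all $x,y_1,\dots,y_{d+1}$, we have $g(x)=\sum_{\emptyset\ne J\subseteq[d+1]}g\big(x+\sum_{j\in J}y_j\big)$.*

For $S\subseteq\mathbb F^m$, let $\dim_t(S)$ be the dimension of the space of restrictions to $S$ of the polynomials of degree at most $t$. Write $\binom a{\le t}=\sum_{j\le t}\binom aj$.

**Lemma 2.** *Let $S$ be a union of at most $s$ affine subspaces of dimension at most $a$. If $t\le a/3$ and $a'\ge a$, then $\dim_t(S)\le2s(a/a')^t\binom{a'}{\le t}$.*

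*Proof.* We have $\dim_t(S)\le s\binom a{\le t}$. Since $\binom a{j-1}\le\frac12\binom aj$ for $j\le a/3$, this is at most $2s\binom at$. Finally, $\binom at\le(a/a')^t\binom{a'}t$. □

**Lemma 3** ([5, 13]). *If $S\subseteq\mathbb F^m$ and $|S|\ge2^a$ for an integer $a\ge 0$, then $\dim_t(S)\ge\binom a{\le t}$.*

A family $\mathcal Z\subseteq\mathbb F^N$ *shatters* a set $Z\subseteq[N]$ if every vector in $\mathbb F^Z$ is the restriction of a member of $\mathcal Z$. We use Pajor's form of the Sauer–Shelah lemma.

**Lemma 4** ([16]). *Every family $\mathcal Z\subseteq\mathbb F^N$ shatters at least $|\mathcal Z|$ sets.*

We also use Hoeffding's bound. In particular, $N$ fair coins give fewer than $N/4$ heads with probability at most $\exp(-N/8)$.

Throughout the paper, $e$ is an even integer, $K$ is an integer, and

$$\lambda=\lceil\log(s/\delta)\rceil+10,\qquad e\ge4\lambda,\qquad K\ge80e,\qquad m=3K,\qquad \eta=2^{-30e}.\tag{2}$$

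A gate is *narrow* if $k_i<K$, *middle* if $K\le k_i<2K$, and *wide* if $k_i\ge2K$. Let $\mathcal M$ be the set of indices of the middle gates, and let

$$E=\bigcup_{j\in\mathcal M}A_j,\qquad E_i=\bigcup_{j\in\mathcal M\setminus\{i\}}A_j .$$

Then $\mu(E)\le s2^{-K}$.

Let $P:\mathbb F^m\to\mathbb F^n$ be a linear map. For a function $g$ on $\mathbb F^n$ and a point $x$, write $g_x(v)=g(x+Pv)$. The map $P$ is *faithful* to $T_i$ if the forms $\ell_{i,j}\circ P$ have rank at least $\min(k_i,2K)$. A uniform $P$ sends a fixed nonzero form to zero with probability $2^{-m}$. Hence it is unfaithful to a given gate with probability at most $2^{2K-m}=2^{-K}$.

A *locator at $x$* for a set of gates is a polynomial $\Lambda$ on $\mathbb F^m$ such that $\Lambda(0)=1$ and $\Lambda\cdot T_x=0$ for every gate $T$ in the set. A product of locators is a locator for the union of their sets. A single gate with $T(x)=0$ has a locator of degree at most 1, namely $1+\phi_x$, where $\phi$ is a factor of $T$ that vanishes at $x$.

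A circuit is *$(K,e)$-scattered* if it satisfies the following three conditions.

- **(S1)** For every $i\in\mathcal M$, $\ \mu(A_i\cap E_i)\le\eta2^{-K}$.
- **(S2)** For every $i\in\mathcal M$, $\ \mathbf{Pr}_{x,u,v\in\mathbb F^n}[x\in A_i\text{ and }x+u,\ x+v,\ x+u+v\in E_i]\le\eta2^{-3K}$.
- **(S3)** With probability at least $1-2^{-e}$ over a uniform $P$, at all but an $\eta2^{-K}$ fraction of the points $x$ there is a locator of degree at most $e/2$ for the middle gates that vanish at $x$.

These conditions involve only the middle gates, and they are preserved when gates are deleted.

The next lemma is our tool for proving (S3). We prove it in Section 7.

**Lemma 5.** *Let $\ell_1,\dots,\ell_N$ be linear forms on $\mathbb F^m$. Let $W_1,W_2,\dots$ be at most $s$ subsets of $[N]$, each of size at most $w$, such that the forms indexed by each $W_i$ are linearly independent. Let $64\lambda\le r\le\min(w,K)$. For $z\in\mathbb F^N$, put*

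$$T_i^z(v)=\prod_{\nu\in W_i}(\ell_\nu(v)+z_\nu),$$

*and say that $i$ is* far *from $z$ if $z$ has at least $r$ zeros in $W_i$.*

*For all but a $2^{-2K}$ fraction of the vectors $z$, there is a polynomial $\Lambda$ of degree at most $90\lambda Kw/r^2$ such that $\Lambda(0)=1$ and $\Lambda T_i^z=0$ for every $i$ that is far from $z$.*

## 4 The Learning Algorithm

Here we show how to learn a $(K,e)$-scattered circuit $f\in\mathbb C_s$. We discard the gates that are identically zero, so every $A_i$ is an affine subspace of codimension $k_i$.

### 4.1 The Reduction Algorithms

Fix a map $P$ that is faithful to all the gates and for which the event in (S3) holds.

Call a point $x$ *good* if it lies in $A_i$ for at most one $i\in\mathcal M$, and there is a locator at $x$, of degree at most $e$, for all the wide gates and all the middle gates that vanish at $x$. Since a locator equals 1 at the origin, every wide gate vanishes at a good point. Let $B$ be the set of points that are not good.

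**Lemma 6.** $\mu(B)\le2^{-K-29e}$.

*Proof.* We first deal with the wide gates. Fix $x$, and let $S\subseteq\mathbb F^m$ be the set where $T_x=1$ for some wide gate $T$. Since $P$ is faithful, $S$ is a union of at most $s$ affine subspaces of dimension at most $K$.

Let $t=e/2$ and $a=\lceil3K/2\rceil$. Let $\bar S$ be the degree-$t$ closure of $S$, as in [15]. That is, $\bar S$ is the set of common zeros of the polynomials of degree at most $t$ that vanish on $S$. By Lemma 2 and $t\ge2\lambda$,

$$\dim_t(\bar S)=\dim_t(S)\le2s(2/3)^t\binom a{\le t}<\binom a{\le t}.$$

Lemma 3 gives $|\bar S|<2^a$.

If $v^*\notin\bar S$, then some $\Gamma$ of degree at most $t$ vanishes on $S$ and has $\Gamma(v^*)=1$. The polynomial $v\mapsto\Gamma(v^*+v)$ is a locator at $x+Pv^*$ for the wide gates. When $x$ and $v^*$ are uniform, so is $x+Pv^*$. Therefore the fraction of points with no such locator is at most $2^{a-m}\le\eta2^{-K}$.

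We multiply this locator by the one in (S3). By (S1), the points in two middle gates have density at most $s\eta2^{-K}$. So $\mu(B)\le(s+2)\eta2^{-K}\le2^{-K-29e}$. □

For the first reduction, define

$$F_D=\{x:\ \text{there is no }\Lambda\text{ with }\deg\Lambda\le e,\ \Lambda(0)=1\text{ and }\deg(\Lambda f_x)\le D\}.$$

The conditions on $\Lambda$ are linear equations in its coefficients. So we can decide whether $x\in F_D$ from the $2^m$ queries $x+Pv$, in time $poly(n,2^K)$.

**Lemma 7.** ($f\to$ marked points). *Let $x$ be good and let $D\ge K+e$.*

1. *If $x\notin E$, or $x\in A_i$ for some $i\in\mathcal M$ with $k_i\le D-e$, then $x\notin F_D$.*
2. *If $x\in A_i$ for some $i\in\mathcal M$ with $k_i>D+e$, then $x\in F_D$.*

*Proof.* Let $f^0$ be the sum of the narrow gates, so $\deg f^0<K$. Let $T$ be the middle gate that equals 1 at $x$, and let $T=0$ if there is none. The locator $\Lambda$ at $x$ satisfies

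$$\Lambda f_x=\Lambda f^0_x+\Lambda T_x .$$

In case 1, the right side has degree at most $D$, so $x\notin F_D$.

In case 2, suppose that $\Lambda'$ shows that $x\notin F_D$. Then

$$\Lambda\Lambda'T_x=\Lambda\cdot(\Lambda'f_x)+\Lambda\Lambda'f^0_x$$

has degree at most $\max(D+e,K+2e)=D+e<k_i$. It equals 1 at the origin. Since $P$ is faithful, it is nonzero on at most a $2^{-k_i}$ fraction of $\mathbb F^m$. This contradicts item 1 of Lemma 1. □

For the second reduction, define for a set $S\subseteq\mathbb F^n$

$$\theta_S(x)=\mathbf{Pr}_{u,v\in\mathbb F^n}[x+u,\ x+v,\ x+u+v\in S].$$

Let $F=F_{K+e}$. The *score* of $x$ is $\theta_F(x)$. Put

$$\mathcal M'=\{i\in\mathcal M:k_i>K+2e\},\qquad \Delta=2^{-2K-12e}.$$

**Lemma 8.** (Marked points $\to$ scores). *There are numbers $\theta_i$, $i\in\mathcal M'$, and a set $B'\supseteq B$ with $\mu(B')\le2^{-K-17e}$, such that for every $i\in\mathcal M'$:*

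1. $4^{-k_i}\le\theta_i\le2^{e-K-k_i}$.
2. $|\theta_F(x)-\theta_i|\le2\Delta$ *for every* $x\in A_i\setminus B'$.

*Proof.* Let $G=(F\cap E)\cup\bigcup_{i\in\mathcal M'}A_i$. Then $G\subseteq E$. By Lemma 7, $F$ and $G$ differ only on $B$. In particular, $\mu(F\cup G)\le\mu(E)+\mu(B)\le2^{e-K}$.

Suppose that exactly one of the events that define $\theta_F(x)$ and $\theta_G(x)$ occurs. Then all three points are in $F\cup G$, and one of them is in $B$. For a fixed $x$, the three points are uniform and pairwise independent. So for every $x$,

$$|\theta_F(x)-\theta_G(x)|\le3\mu(B)\,\mu(F\cup G)\le\Delta.\tag{3}$$

Fix $i\in\mathcal M'$ and $x\in A_i$. Let $L$ be the linear subspace parallel to $A_i$. We split the event that defines $\theta_G(x)$ into two parts, according to whether at least one of $u$, $v$ and $u+v$ is in $L$.

Since $A_i\subseteq G$, the probability that the event holds and $u\in L$ is

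$$\alpha_i=\mathbf{Pr}_{u,y}[u\in L,\ y\in G,\ y+u\in G],$$

where we substituted $y=x+v$. This number does not depend on $x$. By symmetry, we get the same probability with $v$ or $u+v$ in place of $u$.

If two of these three vectors are in $L$, then so is the third, and the event holds. This has probability $4^{-k_i}$. By inclusion and exclusion, the first part has probability

$$\theta_i:=3\alpha_i-2\cdot4^{-k_i}.$$

Since $4^{-k_i}\le\alpha_i\le2^{-k_i}\mu(G)\le s2^{-K-k_i}$ and $3s\le2^e$, item 1 follows.

In the second part, all three points are in $G\setminus A_i\subseteq E_i$. Hence

$$0\le\theta_G(x)-\theta_i\le\theta_{E_i}(x).\tag{4}$$

Let $B_i=\{x\in A_i:\theta_{E_i}(x)>\Delta\}$. By (S2) and Markov's inequality, $\mu(B_i)\le\eta2^{-3K}/\Delta=2^{-K-18e}$. The set $B'=B\cup\bigcup_{i\in\mathcal M'}B_i$ therefore has density at most $2^{-K-17e}$. Item 2 follows from (3) and (4). □

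Next is the third reduction. Let $d=K+11e$. Choose $\tau$ uniformly from the numbers

$$2^{-2K-10e}+8j\Delta,\qquad j=0,1,\dots,2^e-1 .$$

All of them lie in $[2^{-2K-10e},\,2^{-2K-8e})$. Call $\tau$ *safe* if $|\tau-\theta_i|>3\Delta$ for every $i\in\mathcal M'$. Each $\theta_i$ excludes at most one value, so $\tau$ is safe with probability at least $1-s2^{-e}$.

Consider the following non-adaptive procedure.

> **Clean**$(x)$
> 1. Compute the empirical estimate $\hat\theta$ of $\theta_F(x)$ from $(d+5)/\Delta^2$ independent pairs $(u,v)$.
> 2. Decide whether $x\in F_{K+3e}$.
> 3. If $x\in F_{K+3e}$ and $\hat\theta<\tau$, return $f(x)+1$. Otherwise, return $f(x)$.

It makes $2^{O(K)}$ queries. Let $g$ be the circuit obtained from $f$ by deleting the wide gates and the gates $i\in\mathcal M'$ with $\theta_i<\tau$. Notice that $g$ depends only on the circuit, $P$ and $\tau$.

**Lemma 9.** (Scores $\to$ noisy $g$). *We have $g\in\mathbb C_{d,s}$ and $\mathbf{Pr}_x[f(x)\ne g(x)]\le s2^{-K}$. If $\tau$ is safe, then for a uniform $x$, $\mathbf{Clean}(x)\neq g(x)$ with probability at most $2^{-d-3}$.*

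*Proof.* Let $i\in\mathcal M'$. By item 1 of Lemma 8,

$$k_i>d\ \Longrightarrow\ \theta_i<\tau\ \Longrightarrow\ k_i>K+4e.\tag{5}$$

The first implication shows that $g\in\mathbb C_{d,s}$. Every deleted gate has rank at least $K$, which gives the bound on the distance.

Let $\tau$ be safe. By Hoeffding's bound, $|\hat\theta-\theta_F(x)|>\Delta$ with probability at most $2^{-d-4}$. Also, $\mu(B')\le2^{-d-4}$. So it is enough to show that the answer is $g(x)$ when $x\notin B'$ and $|\hat\theta-\theta_F(x)|\le\Delta$. Such an $x$ is good. No wide gate, and at most one middle gate, equals 1 at it.

Suppose that $x\notin A_i$ for every $i\in\mathcal M'$. Then $f(x)=g(x)$. By item 1 of Lemma 7, $x\notin F_{K+3e}$, and the procedure returns $f(x)$.

Now suppose that $x\in A_i$ with $i\in\mathcal M'$. Then $|\hat\theta-\theta_i|\le3\Delta$, so $\hat\theta$ and $\theta_i$ are on the same side of $\tau$.

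- If $\theta_i>\tau$, the gate is kept, and the procedure returns $f(x)=g(x)$.
- If $\theta_i<\tau$, the gate is deleted. By (5) and item 2 of Lemma 7, $x\in F_{K+3e}$. The procedure returns $f(x)+1=g(x)$. □

The fourth reduction is the usual local correction of Reed–Muller codes.

**Lemma 10.** (Noisy $g\to g$). *Let $\tau$ be safe and let $\beta\le 1/2$. For every $x$, we can compute $g(x)$ with probability at least $1-\beta$ from $2^{O(K)}\log(1/\beta)$ non-adaptive queries to $f$.*

*Proof.* Draw uniform $y_1,\dots,y_{d+1}$, and evaluate the sum in item 2 of Lemma 1 with **Clean** in place of $g$. Each of its $2^{d+1}-1$ points is uniform. By Lemma 9, the result is wrong with probability at most $1/4$. Take the majority of $O(\log(1/\beta))$ independent runs. □

It remains to learn $g$.

**Lemma 11.** (Learning $\mathbb C_{d,s}$). *There is a non-adaptive algorithm that, for every $g\in\mathbb C_{d,s}$, outputs with probability at least $1-\delta$ a read-once algebraic branching program that computes $g$ exactly. It makes $\tilde O(n)\cdot poly(s,2^d,\log(1/\delta))$ queries, and its time is polynomial in this number.*

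*Proof.* This is the Hankel matrix method of [4], with random rows and columns in place of counterexamples. The Appendix contains the full argument. □

### 4.2 Query and Time Complexity

The reductions together give

**Theorem 3.** *Let $K$ and $e$ satisfy (2). There is a non-adaptive algorithm that learns every $(K,e)$-scattered circuit in $\mathbb C_s$ under the uniform distribution, with error $s2^{-K}$ and confidence $1-\delta$. It makes $\tilde O(n)\cdot2^{O(K)}$ queries and runs in time $poly(n,2^K)$.*

*Proof.* Draw $P$ and $\tau$. Except with probability $s2^{-K}+2^{-e}+s2^{-e}\le\delta/2$, the map $P$ is faithful to all the gates, the event in (S3) holds, and $\tau$ is safe. Assume this, and let $g$ be as in Lemma 9.

Run the algorithm of Lemma 11 with $\delta/4$ in place of $\delta$. Since $d<2K$ and $s/\delta\le2^K$, it makes $q_0=\tilde O(n)2^{O(K)}$ queries to $g$. Answer each of them by Lemma 10 with $\beta=\delta/(4q_0)$. Except with probability $\delta/2$, all the answers are correct and the output computes $g$. By Lemma 9, its error is at most $s2^{-K}$.

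Every query to $f$ is determined by the random coins, so the algorithm is non-adaptive. □

## 5 Smoothed Circuits

We now prove Theorem 1. Let

$$e=2\lceil1500\lambda/\rho\rceil,\qquad K=\lceil40e/\rho\rceil+\lceil\log(s/\epsilon)\rceil,\qquad w=\lceil\rho K\rceil .$$

Then (2) holds, $40e\le w\le K$, and $s2^{-K}\le\epsilon$. Also, $2^K=poly(1/\epsilon)\cdot(s/\delta)^{O(1/\rho^2)}$. Theorem 1 therefore follows from Theorem 3 and

**Lemma 12.** *The $\rho$-perturbation of any circuit in $\mathbb C_s$ is $(K,e)$-scattered with probability at least $1-\delta$.*

*Proof.* The perturbation does not change the ranks. We may generate it by selecting each factor independently with probability $2\rho$, and giving each selected factor a uniform constant.

For each middle gate, fix $K$ factors with independent linear forms. By the Chernoff bound, except with probability $s\exp(-\rho K/4)\le s2^{-10e}$, at least $w$ of these factors are selected in every middle gate. Let $W_i$ consist of the first $w$ of them in gate $i$. Factors of different gates have different indices, so the sets $W_i$ are disjoint.

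Condition on the selection and on all the constants outside $W=\bigcup_iW_i$. The constants $b_\nu$, $\nu\in W$, are independent and uniform.

*Conditions (S1) and (S2).* The set $E_i$ does not depend on the constants in $W_i$. Over these constants, a fixed $x$ is in $A_i$ with probability at most $2^{-w}$. For uniform $x,u,v$, the points $x+u$, $x+v$ and $x+u+v$ are independent and uniform.

Hence the left sides of (S1) and (S2) have expectations at most $2^{-w}s2^{-K}$ and $2^{-w}s^32^{-3K}$. By Markov's inequality and a union bound over $i$, one of the two conditions fails with probability at most $2s^42^{-w}/\eta\le2s^42^{-10e}$.

*Condition (S3).* Fix a point $x$ and a map $P$ that is faithful to the middle gates. The vector $z=(\ell_\nu(x)+b_\nu)_{\nu\in W}$ is uniform. Apply Lemma 5 to the forms $\ell_\nu\circ P$ and the sets $W_i$, with $r=w/4$. Here $r\ge10e\ge64\lambda$.

Since $(T_i)_x$ is a multiple of $T_i^z$, except with probability $2^{-2K}$ we get a locator at $x$ for the gates that are far from $z$. Its degree is at most $1440\lambda K/w\le1440\lambda/\rho$.

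Each gate fails to be far with probability at most $\exp(-w/8)$, independently of the others. The probability that at least $j=\lceil16/\rho\rceil$ gates are not far is at most

$$\big(s\exp(-w/8)\big)^j\le2^{-wj/8}\le2^{-2K}.$$

Otherwise, we multiply the locator by one linear factor for each gate that is not far and vanishes at $x$. The degree is then at most $1440\lambda/\rho+16/\rho\le e/2$. So, for our fixed $x$ and $P$, the locator required in (S3) exists except with probability $2^{1-2K}$.

Call $P$ *poor* if it is faithful to the middle gates and the locator is missing at more than an $\eta2^{-K}$ fraction of the points. By Markov's inequality, the probability that $P$ is poor, over both the constants and $P$, is at most $2^{1-K}/\eta\le2^{-40e}$.

Thus, except with probability $2^{-38e}$ over the constants, at most a $2^{-2e}$ fraction of the maps are poor. At most an $s2^{-K}\le2^{-2e}$ fraction are unfaithful. In this case (S3) holds.

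The total failure probability is at most $(s+2s^4)2^{-10e}+2^{-38e}\le\delta$. □

The proof uses only the perturbation of the middle gates. So Theorem 1 also holds when an adversary sees the perturbed middle gates, deletes any of them, and then chooses the narrow and wide gates arbitrarily, with at most $s$ gates in total.

## 6 Sparse Polynomials in an Unknown Basis

For Theorem 2, let $e=2\lceil2^{20}\lambda/\gamma^4\rceil$. Choose the constant $c$ so that $K\ge80e/\gamma$. Then (2) holds, and the theorem follows from Theorem 3 and

**Lemma 13.** *Under the assumptions of Theorem 2, the circuit $p(Qx+b)$ is $(K,e)$-scattered.*

*Proof.* Let $W_i\subseteq[n]$ index the variables of the $i$th monomial, and let $z=Qx+b$. Then $T_i(x)=\prod_{\nu\in W_i}z_\nu$ has rank $|W_i|$. If $x$ is uniform, so is $z$. For distinct $i,j\in\mathcal M$, we have $|W_i\cup W_j|\ge(1+\gamma)K$.

*Condition (S1).* We have $\mu(A_i\cap E_i)\le s2^{-(1+\gamma)K}\le\eta2^{-K}$.

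*Condition (S2).* Fix $j_1,j_2,j_3\in\mathcal M\setminus\{i\}$, and consider the event

$$x\in A_i,\qquad x+u\in A_{j_1},\qquad x+v\in A_{j_2},\qquad x+u+v\in A_{j_3}.$$

Apply the map $y\mapsto Qy+b$ to the four points. Different coordinates are independent. In each coordinate, any three of the four bits are independent and uniform.

Drop the requirements on the first point in the coordinates of $W_i\cap W_{j_1}$. Now at most three bits are constrained in each coordinate. So the event has probability at most

$$2^{-|W_i\cup W_{j_1}|-|W_{j_2}|-|W_{j_3}|}\le2^{-3K-\gamma K}.$$

A union bound over the at most $s^3$ triples gives (S2).

*Condition (S3).* With probability at least $1-s2^{-K}\ge1-2^{-e}$, the map $P$ is faithful to the middle gates. Fix such a $P$. Apply Lemma 5 to the forms $\ell_\nu(v)=(QPv)_\nu$ and the sets $W_i$, $i\in\mathcal M$, with $w=2K$ and $r=\gamma^2K/64\ge64\lambda$.

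Here $(T_i)_x=T_i^z$. So at all but a $2^{-2K}$ fraction of the points, the far gates have a locator of degree at most $180\cdot64^2\lambda/\gamma^4\le e/2-1$.

Suppose that two gates $i\ne j$ are not far. Then $z$ has fewer than $2r$ zeros in a fixed subset of $W_i\cup W_j$ of size $\lceil(1+\gamma)K\rceil\le2K$. The binary entropy satisfies $H_2(y)\le2\sqrt y$, so this has probability at most

$$2^{-(1+\gamma)K}\,2^{2K\cdot H_2(r/K)}\le2^{-K-\gamma K/2}.$$

If at most one gate is not far, at most one more linear factor completes the locator. The exceptional points therefore have density at most $2^{-2K}+s^22^{-K-40e}\le\eta2^{-K}$. □

Random polynomials satisfy the separation condition, whatever their degrees are.

**Corollary 1.** *Fix any degrees $k_1,\dots,k_s\le n$, and let $p$ be a sum of independent uniform monomials of these degrees. With probability at least $1-\delta$ over $p$, every function $p(Qx+b)$ with $Q$ invertible is learned non-adaptively under the uniform distribution, with error $\epsilon$ and confidence $1-\delta$, in time $poly(n,s,1/\epsilon,1/\delta)$.*

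*Proof.* Take $\gamma=1/2$ and the smallest $K$ allowed in Theorem 2. If $n<64K$, query all the points. Otherwise, two given monomials with degrees in $[K,2K)$ share at least $K/2$ variables with probability at most $2^{2K}(2K/n)^{K/2}\le2^{-K/2}$. So the condition of Theorem 2 fails with probability at most $s^22^{-K/2}\le\delta$. □

Our marking step does need some condition on the middle gates. Let $s$ be a power of two and let $p=\prod_{j=1}^{\log s}(1+X_j)$, where the $X_j$ are monomials of degree $\log s$ on disjoint variables. This polynomial has $s$ monomials, with degrees up to $\log^2s$. At every point $x$, there is a product $\Lambda$ of $\log s$ literals with $\Lambda(x)=1$ and $\Lambda p\in\{0,\Lambda\}$. So no point is marked.

## 7 Proof of Lemma 5

Let $Z\subseteq[N]$. Say that $i$ is *covered* by $Z$ if $|W_i\cap Z|\ge r/8$. A *chain* for $Z$ is a sequence of uncovered indices in which each $W_i$ has at least $r/2$ elements outside the union of the preceding sets. Let $j=\lceil32K/r\rceil$.

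**Claim 1.** *At most $2^{N-2K}$ sets $Z$ have a chain of length $j$.*

*Proof.* Let $Z$ be uniform. Fix a sequence of $j$ indices in which each set contributes at least $r/2$ new elements. The $j$ sets of new elements are disjoint. If all the indices are uncovered, then $Z$ contains less than a quarter of each of these sets. This has probability at most $\exp(-rj/16)$. Since $r\ge64\lambda$, a union bound over the sequences gives

$$\big(s\exp(-r/16)\big)^j\le2^{-rj/16}\le2^{-2K}.$$

□

Let $\mathcal Z\subseteq\mathbb F^N$ be the set of vectors for which the required $\Lambda$ does not exist, and suppose that $|\mathcal Z|>2^{N-2K}$. By Lemma 4 and Claim 1, $\mathcal Z$ shatters a set $Z$ that has no chain of length $j$. Fix this $Z$. We construct the required polynomial for a member of $\mathcal Z$, which is a contradiction.

We begin with the covered indices. Let $t=\lceil24\lambda K/r\rceil$.

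**Claim 2.** *There are $z\in\mathcal Z$ and a polynomial $\Lambda_1$ of degree at most $t$ such that $\Lambda_1(0)=1$ and $\Lambda_1T_i^z=0$ for every covered $i$.*

*Proof.* For a covered $i$, let

$$S_i=\{v\in\mathbb F^m:\ \ell_\nu(v)=0\text{ for all }\nu\in W_i\cap Z\}.$$

This subspace has dimension at most $a=m-\lceil r/8\rceil$. We have $t\le3K/8+1\le a/3$ and $(a/m)^t\le\exp(-rt/(24K))\le\exp(-\lambda)$. By Lemma 2,

$$\dim_t\Big(\bigcup_iS_i\Big)\le2s\exp(-\lambda)\binom m{\le t}<\binom m{\le t}.$$

So a nonzero polynomial $\Gamma$ of degree at most $t$ vanishes on all the $S_i$. Choose $v^*$ with $\Gamma(v^*)=1$.

Since $\mathcal Z$ shatters $Z$, there is $z\in\mathcal Z$ with

$$z_\nu=1+\ell_\nu(v^*)\quad\text{for all }\nu\in Z .$$

Let $\Lambda_1(v)=\Gamma(v+v^*)$, so $\Lambda_1(0)=1$. If $i$ is covered and $T_i^z(v)=1$, then $\ell_\nu(v+v^*)=0$ for all $\nu\in W_i\cap Z$. Hence $v+v^*\in S_i$ and $\Lambda_1(v)=0$. □

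Fix the vector $z$ from Claim 2. We turn to the uncovered indices. Let $t'=\lceil64\lambda Kw/r^2\rceil$.

**Claim 3.** *There is a polynomial $\Lambda_2$ of degree at most $t'$ such that $\Lambda_2(0)=1$ and $\Lambda_2T_i^z=0$ for every uncovered $i$ that is far from $z$.*

*Proof.* If there is no such $i$, take $\Lambda_2=1$. Otherwise, take a maximal chain for $Z$, and let $U$ be the union of its sets. The chain has length at most $j-1$, so $|U|\le32Kw/r$.

By maximality, every uncovered $W_i$ has fewer than $r/2$ elements outside $U$. If $i$ is also far, then $z$ has more than $r/2$ zeros in $W_i\cap U$. A uniform element of $U$ is one of these zeros with probability at least $r^2/(64Kw)$.

Thus $t'$ independent elements of $U$ miss all of these zeros with probability at most $\exp(-\lambda)<1/s$. It follows that some set $Y$ of at most $t'$ zeros of $z$ meets every uncovered far $W_i$.

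Let $\Lambda_2=\prod_{\nu\in Y}(1+\ell_\nu)$. Then $\Lambda_2(0)=1$. If $\nu\in Y\cap W_i$, then $\ell_\nu$ is a factor of $T_i^z$, and so $\Lambda_2T_i^z=0$. □

The product $\Lambda=\Lambda_1\Lambda_2$ satisfies $\Lambda(0)=1$ and $\Lambda T_i^z=0$ for every far $i$. Since $r\le\min(w,K)$, its degree is at most $t+t'\le90\lambda Kw/r^2$. This contradicts $z\in\mathcal Z$ and proves Lemma 5. □

## Appendix: Proof of Lemma 11

For $0\le j\le n$, let $H_j$ be the matrix with rows $u\in\mathbb F^j$, columns $v\in\mathbb F^{n-j}$, and entries $g(u,v)$. A gate of rank at most $d$ depends on $u$ through at most $d$ bits, so its matrix has at most $2^d$ distinct rows. Therefore $H_j$ has rank at most $R=s2^d$.

Let $N=\lceil2^d(R+\ln(2(n+1)/\delta))\rceil$. For each $j$, draw a list $U_j$ of $N$ uniform points of $\mathbb F^j$ and a list $V_j$ of $N$ uniform points of $\mathbb F^{n-j}$.

Every vector in the column space of $H_j$ is a polynomial in $u$ of degree at most $d$. By Lemma 1, the probability that some nonzero vector in this space vanishes on $U_j$ is at most

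$$2^R\exp(-N2^{-d})\le\frac{\delta}{2(n+1)}.$$

The same holds for the row space and $V_j$. So, with probability at least $1-\delta$, the following two statements hold for every $j$.

1. No nonzero vector in the column space of $H_j$ vanishes on $U_j$.
2. No nonzero vector in the row space of $H_j$ vanishes on $V_j$. Hence the columns indexed by $V_j$ have the same rank as $H_j$, and they span its column space.

Define the row vector $\sigma_j(u)=(g(u,v))_{v\in V_j}\in\mathbb F^N$. Let $j<n$ and $b\in\mathbb F$. Each coordinate of $u\mapsto\sigma_{j+1}(u,b)$ is a column of $H_j$. By item 2, there is an $N\times N$ matrix $M$ such that

$$\sigma_{j+1}(u,b)=\sigma_j(u)M\quad\text{for all }u\in\mathbb F^j.\tag{6}$$

The algorithm queries $\sigma_j(u)$ and $\sigma_{j+1}(u,b)$ for all $u\in U_j$. It then finds, by Gaussian elimination, a matrix $M_{j,b}$ that satisfies (6) for these $u$.

Each coordinate of $u\mapsto\sigma_{j+1}(u,b)+\sigma_j(u)M_{j,b}$ is in the column space of $H_j$ and vanishes on $U_j$. By item 1, it is zero. So $M_{j,b}$ satisfies (6) for every $u$.

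Let $\sigma$ be the value of $\sigma_0$ on the empty prefix, which was queried. For every $x$,

$$\sigma_n(x)=\sigma\,M_{0,x_1}M_{1,x_2}\cdots M_{n-1,x_n},$$

and every coordinate of $\sigma_n(x)$ equals $g(x)$. The first coordinate of this product is the required branching program. The algorithm makes $O(nN^2)$ queries, all chosen in advance, and runs in time $poly(n,N)$. □
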